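\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,geometry,setspace,natbib,booktabs,hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Random Messages in Gradual Mechanisms:\\ The Limits of Immediacy and Local Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\onehalfspacing

\begin{abstract}
In a gradual mechanism, an administrator learns about the types of agents through private questions. When she does not randomize, equivalent mechanisms are connected by elementary transformations and share a unique immediate form \citep{Battigalli2020,CW2022}. We determine how far this extends when she may randomize whom she approaches and what she tells them. Call two finite mechanisms equivalent if, at every type profile, they induce the same joint distribution of the agents' records and the outcome. With two agents, the immediate form is no longer unique, but interchanging moves still connects each class, and a mirror image of immediacy selects a unique representative. With three agents who answer at most one question each, transformations touching three information sets suffice. With three agents who may answer two questions, or four who may answer one, no bound on the number of information sets suffices. An equivalence class can then be affinely isomorphic to any rational polytope, with every member immediate, and finding its smallest member is NP-hard.
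\end{abstract}
\setcounter{page}{0}
\thispagestyle{empty}
\end{titlepage}

\onehalfspacing

\section{Introduction}

Recent work on obviousness \citep{Li2017}, simplicity \citep{Pycia2023}, and credibility \citep{Akbarpour2020} evaluates a mechanism by the questions it puts to agents and by what they know when they answer. A designer who uses these criteria has to search among dynamic game forms. It helps her to know which of them are equivalent and to have one representative of each class.

The traditional way to describe an equivalence class is by a short list of local transformations \citep{Thompson1952,Elmes1994}. \citet{Battigalli2020} show that interchanging and coalescing moves generate behavioral equivalence. \citet{CW2022} bring this result to gradual mechanisms, in which an administrator sends agents private messages and forms on which they narrow down their types. Their theorem identifies behavioral equivalence with equivalence of information flows. It also finds in each class exactly one \textit{immediate} mechanism, in which no question waits longer than necessary.

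Their administrator never randomizes, whereas a mediator ordinarily may \citep{Myerson1986}. One can treat her lottery as the type of an additional agent, but this distinguishes mechanisms that the real agents could not tell apart even by pooling everything they saw. We ask what remains of the theory when only the joint distribution of what the agents see matters. The following vote shows the difficulty.

\begin{quote}
Three voters are arranged in a circle, and none is told who else has been consulted. The administrator asks a uniformly drawn voter for a vote, $0$ or $1$. If it is $1$, she stops. Otherwise she asks the next voter clockwise. If this vote is also $0$, she stops. Otherwise she asks the remaining voter. The last vote cast is the outcome.
\end{quote}

Going counterclockwise produces the same joint distribution of who is asked and what they answer, at every profile of votes. Yet no two consecutive questions can be interchanged or asked together, since the earlier answer decides whether the later question is asked at all. Both votes are immediate, and a new transformation is needed to pass between them.

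We find, for each number of agents and of forms per agent, whether transformations of bounded size can be enough. Throughout, mechanisms are finite, each agent's own messages and forms are held fixed, and size is the number of information sets affected. With two agents, interchanging remains sufficient, although immediacy has to be replaced by a condition that we call patience. With three agents and one form each, size three is necessary and sufficient. In every other case with at least three agents, no size is sufficient, even for mechanisms that implement a deterministic social choice function. In these cases an equivalence class can be an arbitrary rational polytope of immediate mechanisms.

\citet{Kohlberg1986} extend Thompson's list to games with chance moves. Their invariant is the reduced normal form, and their list allows superfluous moves to be added, which changes what agents are asked. The literature on causal correlations studies whether a distribution of messages can be produced by a random, history-dependent order of moves \citep{Oreshkov2016,Abbott2016}. Our subject is the set of all ways of producing it. The cyclic pattern in the vote above appears in the noncausal examples of \citet{Witsenhausen1971} and \citet{Baumeler2016}; see also \citet{Heymann2022}. Here it occurs in ordinary game trees. Finally, local moves between tables with fixed margins are studied by \citet{Diaconis1998}, and \citet{DLO2006a,DLO2006b} show that three-way tables are arbitrarily complicated. We rely on their universality theorem. Our contribution on this point is to realize a set of three-way tables as an entire equivalence class of mechanisms.

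\section{Behavioral Equivalence with Random Messages}

There are $n$ agents with finite type spaces $\Theta_i$, and a finite set of outcomes. A \textit{message} consists of a label and a form. An agent's first form partitions $\Theta_i$ into at least two nonempty categories, and each later form likewise partitions the category she checked last. An agent observes only her own messages.\footnote{In particular, as in \citet{CW2022}, she does not observe the stage at which a message arrives. \citet{Jakobsen2016} study agents who do.} We use the following terms.

\begin{center}
\begin{footnotesize}
\begin{tabular}{ll}
\toprule
Term & Meaning\\
\midrule
Record $r_i$ & A finite sequence of messages to $i$, each followed by her answer\\
Information set & A record followed by one more message\\
State $r$ & A profile of records, one for each agent\\
Stop at $r$ & A move that ends the procedure at $r$ with a specified outcome\\
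Other moves at $r$ & One message to each member of a nonempty set of agents\\
Strategy & An answer at each information set of an agent\\
\bottomrule
\end{tabular}
\end{footnotesize}
\end{center}

A move includes the state at which it is made. If it sends $m_i$ to agent $i$ at $r$, it \textit{addresses} that agent and the information set $(r_i,m_i)$. It \textit{leads to} every state obtained from $r$ by appending its messages together with answers to them. Making a move other than a stop takes one \textit{stage}.

\begin{definition}
A \textbf{random gradual mechanism} is a finitely supported, nonnegative weight function $y$ on moves such that, at every state $r$, the total weight $Y(r)$ of the moves at $r$ equals the total weight of the moves leading to $r$, plus one if $r$ is the empty state.
\end{definition}

We call this requirement \textit{conservation}. At $r$, the administrator makes move $\mu$ with probability $y(\mu)/Y(r)$. A state is \textit{final} if some stop at it has positive weight.\footnote{The weights play the role of a realization plan for chance \citep{vonStengel1996}. Any finite randomized procedure has such weights, even if it uses hidden draws or remembers the order of past moves: $y(\mu)$ is the probability that $\mu$ is made when the agents answer as in the state of $\mu$. We identify procedures with the same weights. The mechanisms of \citet{CW2022} have weights zero and one.}

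\begin{definition}
Two random gradual mechanisms are \textbf{informationally equivalent} if, at every type profile, truthful answers induce the same joint distribution of the final state and the outcome. They are \textbf{behaviorally equivalent} if this holds for every strategy profile.
\end{definition}

The agreement between the two notions survives randomization.

\begin{proposition}\label{prop:equiv}
Informational equivalence and behavioral equivalence each hold if and only if the two mechanisms give the same weight to every stop.
\end{proposition}

\begin{proof}
Fix a strategy profile and call a state consistent if all its answers are the prescribed ones. No other state is reached. By conservation and induction on the number of answers, a consistent state $r$ is reached with probability $Y(r)$, and each move $\mu$ at $r$ is made with probability $y(\mu)$. Equal weights on stops therefore give behavioral equivalence, which gives informational equivalence. Conversely, every state is consistent with the truthful answers of some type profile, so informational equivalence gives equal weights on stops.
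\end{proof}

From now on we simply say \textit{mechanism} and \textit{equivalent}. To cover every possible list of local transformations at once, we use the following definition.

\begin{definition}
A \textbf{step} replaces a mechanism by an equivalent one. Its \textbf{size} is the number of information sets addressed by the moves whose weights change. Two mechanisms are \textbf{linked} by steps of a given kind if finitely many such steps lead from one to the other.
\end{definition}

For example, take weight $\eta$ from a move that addresses several agents. Give it to the move at the same state that sends the same messages to a nonempty proper subset of them. At every state to which this move leads, add $\eta$ to the move that sends the remaining messages. We call this step a \textit{split} and its inverse a \textit{join}. Their size is the number of agents involved. A join followed by a split can interchange two consecutive moves.

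\begin{definition}\label{def:immediate}
A mechanism is \textbf{immediate} if the following two conditions hold.
\begin{enumerate}
\item No nonempty record that an agent can reach is continued by one and the same message in all final states in which her record begins with it.
\item There are no move $\mu$ of positive weight that sends messages, agent $j$ not addressed by $\mu$, and message $m$ such that, at every state to which $\mu$ leads, some move of positive weight sends $m$ to $j$.
\end{enumerate}
\end{definition}

These conditions exclude the opportunities for coalescing and for simultanizing in \citet{CW2022}. If the first fails, two forms could be merged. If the second fails, $m$ could be sent one stage earlier with positive probability.\footnote{Our equivalence does not itself merge or divide forms. Allowing this would not affect the classes in part 3 of the Theorem, whose forms are binary and whose members satisfy the first condition.}

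\section{Information Flows in Rotating Votes}

We first extend the vote of the Introduction to committees. There are three committees, indexed modulo $3$, with $h\geq 1$ members each. Every member has type $0$ or $1$ and one possible message. A committee is polled by asking its members in a fixed order until one answers $1$. Its result is $1$ if this happens and $0$ otherwise. For $\pi\in[0,1]$, the mechanism $R_\pi$ runs the vote with committees in place of voters, going clockwise (from $i$ to $i+1$) with probability $\pi$ and counterclockwise otherwise.

\begin{proposition}\label{prop:committee}
The mechanisms $R_\pi$, $\pi\in[0,1]$, form an entire equivalence class. A step between two distinct members addresses all $3h$ agents and changes moves at both stage $h+1$ and stage $3h$.
\end{proposition}

Hence no list of transformations that each involve boundedly many agents, or boundedly many consecutive stages, generates equivalence for all $n$. The proofs for this section are in \ref{app:votes}.

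To work with a fixed number of agents, we return to three voters and let the direction be correlated with their messages. Let $L=L_1\times L_2\times L_3$, where each $L_i$ is a finite set of at least two labels, and let $\pi\in[0,1]^L$. The administrator draws $\ell\in L$ and the first voter uniformly and independently. She goes clockwise with probability $\pi(\ell)$. If voter $i$ is asked to vote, she is shown $\ell_i$. We add the possibility of quitting in one of two ways, and write $G_\pi$ for the resulting mechanism in either case.

\begin{itemize}
\item \textit{The chair variant.} A fourth agent, whose type is ``quit'' or ``stay,'' is asked for her type after the votes $0,1$ and before the third voter is approached. There are four agents, each receiving at most one form.
\item \textit{The opt-out variant.} Each voter has type $0$, $1$, or ``quit.'' When her turn comes, she is first asked whether she quits or stays. If she stays, she is then shown her label and asked to vote. There are three agents, each receiving at most two forms.
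\end{itemize}

A quit ends the procedure with a default outcome. All forms are binary, and the questions about quitting carry a fixed label. The \textit{line sums} of $\pi$ are its sums over one coordinate with the other two held fixed.

\begin{proposition}\label{prop:tables}
In either variant, the mechanisms equivalent to $G_\pi$ are exactly the $G_{\pi'}$ for which $\pi'\in[0,1]^L$ has the same line sums as $\pi$. All of them are immediate. They differ only in the moves that show the third voter her label. Such a move, with labels $\ell$, has weight $\pi'(\ell)/(3|L|)$ in the clockwise direction and $(1-\pi'(\ell))/(3|L|)$ in the other.
\end{proposition}

Three votes reveal all three labels but not the direction. A quit after two votes reveals the direction but only two labels. The records therefore identify the line sums of $\pi$ and nothing more. The substance of the proposition is that no other way of ordering or interleaving the questions reproduces these records.

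\section{Local Transformations and Immediacy}

Immediacy loses its force before local transformations do.

\begin{proposition}\label{prop:immediacy}
Equivalent immediate mechanisms can differ as follows.
\begin{enumerate}
\item With two agents and at most two forms each, a class can contain a continuum of immediate mechanisms and no member that minimizes the expected number of stages at every type profile.
\item With $n\geq3$ agents and one form each, an immediate mechanism that always takes $n-1$ stages can be equivalent to one that always takes two.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, let the types be pairs of bits, $(a,a')$ for agent 1 and $(b,b')$ for agent 2, elicited in that order. The outcome is $b$. Fix $s\in[0,1]$. The administrator tosses a fair coin between ``early'' and ``late.'' She then draws $\ell\in\{0,1\}$, equal to $0$ with probability $s$ if late and $1-s$ if early. At stage 1 she asks for $b$ and, if early, for $a$. If $b=1$, she stops. Otherwise, at stage 2 she shows $\ell$ to agent 2 and asks for $b'$ and, if late, for $a$. When $b=0$ and $a=\ell$, she also asks for $a'$, at stage 2 if early and at stage 3 if late.

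Every final state has weight $1/2$, so these mechanisms are equivalent. They are immediate: no second message is certain, and each move that omits an agent leads to a state at which the administrator surely stops. At $b=0$, the expected number of stages is $2+s/2$ if $a=0$ and $2+(1-s)/2$ if $a=1$. Each of these can be made equal to $2$.

In any equivalent mechanism, at least two stages are needed at $b=0$. The first move omits agent 1 with probability at least $1/2$, since she is never approached with that probability when $b=1$. After such a move, finishing in two stages requires a second move that addresses both agents with $\ell\neq a$. No move does this for both values of $a$. The two expectations therefore sum to at least $9/2$.

For the second part, we use one-time pads. Each agent $j$ reports a bit $a_j$. For $2\leq j\leq n-1$, agent $j$ is shown a bit $\ell_j$, and agent $n$ is shown all the bits $\kappa_j=\ell_j+a_{j-1}$ modulo $2$. One mechanism draws the $\ell_j$ uniformly, addresses agents $1,\dots,n-1$ together, and then addresses agent $n$. The other draws the $\kappa_j$ uniformly, addresses agents $1$ and $n$ together, and then addresses $2,\dots,n-1$ in turn. Both give weight $2^{2-n}$ to the same final states, to which we attach the same outcomes. Both are immediate, because every message after stage 1 changes with an answer given in the preceding stage.
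\end{proof}

In the second example, approaching agent $n$ at once uses up the freedom that would have allowed all the others to be approached together. This suggests postponing questions instead of advancing them. Write $Ia$ for the record obtained by answering $a$ at the information set $I$.

\begin{definition}
A two-agent mechanism is \textbf{patient} if the following holds for every information set $I$ of one agent and $J$ of the other. For some answer $a$ at $I$, the move that addresses only $J$, at the state where the former agent's record is $Ia$, has weight zero.
\end{definition}

If this fails, $J$ can be sent whatever the answer at $I$, so with positive probability $I$ could have waited and been sent together with $J$. Our main result is the following.

\begin{theorem}
Consider random gradual mechanisms with $n\geq2$ agents in which no agent receives more than $t\geq1$ forms.
\begin{enumerate}
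\item If $n=2$, every mechanism is equivalent to a unique patient mechanism. Any two equivalent mechanisms are linked by splits and joins, which have size two.
\item If $n=3$ and $t=1$, any two equivalent mechanisms are linked by steps of size at most three. Steps of size at most two do not suffice.
\item Suppose that $n=3$ and $t\geq2$, or that $n\geq4$. For every $K$, there is an equivalence class consisting of a continuum of immediate mechanisms, no two of which are linked by steps of size at most $K$. For every nonempty rational polytope $Q$, there is an equivalence class that is affinely isomorphic to $Q$ and consists of immediate mechanisms. All these mechanisms have binary forms.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is proved in \ref{app:two} and the first claim of part 2 in \ref{app:three}. The second claim of part 2 is Proposition \ref{prop:committee} with $h=1$.

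For part 3, use the opt-out variant if $n=3$ and the chair variant if $n\geq4$. Additional agents are never approached. Let $L_1=\{1,2\}$ and $L_2=L_3=\mathbb{Z}/p\mathbb{Z}$ with $p\geq3$. For $s\in[0,1]$ and all $j$, put
\[
\pi_s(1,j,j)=\pi_s(2,j,j+1)=s,\qquad \pi_s(1,j,j+1)=\pi_s(2,j,j)=1-s,
\]
and let all other entries be zero. These tables have the same line sums. Any nonnegative $\pi$ with these line sums vanishes outside the displayed cells and satisfies
\[
\pi(1,j,j)+\pi(1,j,j+1)=1=\pi(1,j+1,j+1)+\pi(1,j,j+1).
\]
Thus $\pi(1,j,j)$ is a constant $s$, and the sums over the first coordinate give $\pi=\pi_s$. By Proposition \ref{prop:tables}, the $G_{\pi_s}$ form an entire class of immediate mechanisms. Each voter can be third, so a step between distinct members addresses an information set for each of the $2p+2$ labels. Take $2p+2>K$.

After a translation and the addition of slack variables, any rational polytope has the form $Q=\{z\geq0:Az=b\}$ with $A$ and $b$ rational. \citet[Theorem 1.1]{DLO2006b} show that, for every such polytope, there are line sums such that a coordinate projection maps the nonnegative three-way tables with these line sums bijectively onto $Q$. Add labels with zero line sums if necessary to have two for each voter. Scale the line sums to be at most one, so that all these tables lie in $[0,1]^L$. The map $\pi\mapsto G_\pi$ is affine and injective, and by Proposition \ref{prop:tables} it takes these tables onto an entire class of immediate mechanisms.
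\end{proof}

The rotating votes select random outcomes, but this is not the source of the difficulty.

\begin{proposition}\label{prop:deterministic}
Let $f$ be any deterministic social choice function on the type spaces of either variant. For every $K$, there are two equivalent mechanisms, with the same number of agents and the same bound on forms as that variant, which select $f(\theta)$ with certainty at every $\theta$ and are not linked by steps of size at most $K$.
\end{proposition}

The proof is in \ref{app:votes}. In \citet{CW2022}, the immediate mechanism is also the one with a minimal game structure. With random messages one can still ask for a smallest member of a class, but it is hard to find.

\begin{proposition}\label{prop:hard}
Given a mechanism, as a list of rational weights, and an integer $B$, it is NP-hard to decide whether some equivalent mechanism has at most $B$ moves of positive weight. This holds for three agents with at most two forms each and for four agents with at most one.
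\end{proposition}

\begin{proof}
It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles \citep{Colbourn1984}. Let the parts be $L_1,L_2,L_3$, and prescribe the line sum $1/2$ for each edge and $0$ for each non-adjacent pair from different parts. If no nonnegative table has these line sums, there is no partition. Otherwise linear programming finds such a table $\pi$, and we form $G_\pi$ in polynomial time.

Every $\pi'$ with these line sums has entries at most $1/2$. By Proposition \ref{prop:tables}, $G_{\pi'}$ therefore has $B_0+3|\operatorname{supp}\pi'|$ moves of positive weight, where $B_0$ is constant on the class. The support has at least $e$ cells, where $e$ is the number of edges between $L_1$ and $L_2$. It has exactly $e$ if and only if all nonzero entries equal $1/2$, that is, if and only if its cells are triangles that partition the edges. Take $B=B_0+3e$.
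\end{proof}

None of this prevents the designer from testing equivalence, which only requires comparing stops, or from choosing a representative by some global optimization. What she loses in the cases of part 3 is the ability to reach a representative by local simplifications. Every procedure that rewrites boundedly many information sets at a time leaves some continuum of equivalent mechanisms untouched.

\section{Future Work}

With two agents, every class is connected through its patient member. We do not know which polytopes arise in this case, or how much slower an immediate mechanism can be than an equivalent one.

The rotating votes also bear on credibility. An auditor who collects all records, at all type profiles, cannot learn the direction of the vote, although each answer matters for what is asked next. Proposition \ref{prop:tables} describes exactly what she can learn about it in one family of mechanisms. It would be useful to know which commitments to an order of moves can be verified from records in general.

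\newpage
\singlespacing
\begin{thebibliography}{99}

\bibitem[Abbott et~al.(2016)]{Abbott2016}
Abbott, A.~A., C.~Giarmatzi, F.~Costa, and C.~Branciard (2016). Multipartite Causal Correlations: Polytopes and Inequalities. {\em Physical Review A\/}~{\em 94}, 032131.

\bibitem[Akbarpour and Li(2020)]{Akbarpour2020}
Akbarpour, M. and S.~Li (2020). Credible Auctions: A Trilemma. {\em Econometrica\/}~{\em 88}, 425--467.

\bibitem[Battigalli et~al.(2020)]{Battigalli2020}
Battigalli, P., P.~Leonetti, and F.~Maccheroni (2020). Behavioral Equivalence of Extensive Game Structures. {\em Games and Economic Behavior\/}~{\em 121}, 533--547.

\bibitem[Baumeler and Wolf(2016)]{Baumeler2016}
Baumeler, \"A. and S.~Wolf (2016). The Space of Logically Consistent Classical Processes without Causal Order. {\em New Journal of Physics\/}~{\em 18}, 013036.

\bibitem[Chew and Wang(2022)]{CW2022}
Chew, S.~H. and W.~Wang (2022). Information Design of Dynamic Mechanisms. arXiv preprint, May 2022.

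\bibitem[Colbourn(1984)]{Colbourn1984}
Colbourn, C.~J. (1984). The Complexity of Completing Partial Latin Squares. {\em Discrete Applied Mathematics\/}~{\em 8}, 25--30.

\bibitem[De~Loera and Onn(2006a)]{DLO2006a}
De~Loera, J.~A. and S.~Onn (2006a). Markov Bases of Three-Way Tables Are Arbitrarily Complicated. {\em Journal of Symbolic Computation\/}~{\em 41}, 173--181.

\bibitem[De~Loera and Onn(2006b)]{DLO2006b}
De~Loera, J.~A. and S.~Onn (2006b). All Linear and Integer Programs Are Slim 3-Way Transportation Programs. {\em SIAM Journal on Optimization\/}~{\em 17}, 806--821.

\bibitem[Diaconis and Sturmfels(1998)]{Diaconis1998}
Diaconis, P. and B.~Sturmfels (1998). Algebraic Algorithms for Sampling from Conditional Distributions. {\em Annals of Statistics\/}~{\em 26}, 363--397.

\bibitem[Elmes and Reny(1994)]{Elmes1994}
Elmes, S. and P.~J. Reny (1994). On the Strategic Equivalence of Extensive Form Games. {\em Journal of Economic Theory\/}~{\em 62}, 1--23.

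\bibitem[Heymann et~al.(2022)]{Heymann2022}
Heymann, B., M.~De~Lara, and J.-P. Chancelier (2022). Kuhn's Equivalence Theorem for Games in Product Form. {\em Games and Economic Behavior\/}~{\em 135}, 220--240.

\bibitem[Jakobsen et~al.(2016)]{Jakobsen2016}
Jakobsen, S.~K., T.~B. S{\o}rensen, and V.~Conitzer (2016). Timeability of Extensive-Form Games. In {\em Proceedings of Innovations in Theoretical Computer Science}, 191--199.

\bibitem[Kohlberg and Mertens(1986)]{Kohlberg1986}
Kohlberg, E. and J.-F. Mertens (1986). On the Strategic Stability of Equilibria. {\em Econometrica\/}~{\em 54}, 1003--1037.

\bibitem[Li(2017)]{Li2017}
Li, S. (2017). Obviously Strategy-Proof Mechanisms. {\em American Economic Review\/}~{\em 107}, 3257--3287.

\bibitem[Myerson(1986)]{Myerson1986}
Myerson, R.~B. (1986). Multistage Games with Communication. {\em Econometrica\/}~{\em 54}, 323--358.

\bibitem[Oreshkov and Giarmatzi(2016)]{Oreshkov2016}
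Oreshkov, O. and C.~Giarmatzi (2016). Causal and Causally Separable Processes. {\em New Journal of Physics\/}~{\em 18}, 093020.

\bibitem[Pycia and Troyan(2023)]{Pycia2023}
Pycia, M. and P.~Troyan (2023). A Theory of Simplicity in Games and Mechanism Design. {\em Econometrica\/}~{\em 91}, 1495--1526.

\bibitem[Thompson(1952)]{Thompson1952}
Thompson, F.~B. (1952). Equivalence of Games in Extensive Form. RAND Research Memorandum RM-759.

\bibitem[von Stengel(1996)]{vonStengel1996}
von Stengel, B. (1996). Efficient Computation of Behavior Strategies. {\em Games and Economic Behavior\/}~{\em 14}, 220--246.

\bibitem[Witsenhausen(1971)]{Witsenhausen1971}
Witsenhausen, H.~S. (1971). On Information Structures, Feedback and Causality. {\em SIAM Journal on Control\/}~{\em 9}, 149--160.

\end{thebibliography}

\newpage
\appendix
\renewcommand\thesection{Appendix \Alph{section}}
\onehalfspacing

\section{Equivalence Classes of Rotating Votes}
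\label{app:votes}

We repeatedly use one observation. After a move of positive weight, the agents may answer as they like, and the procedure still ends in a final state. By Proposition \ref{prop:equiv}, equivalent mechanisms have the same final states.

Call each of the three committees or voters a \textit{ballot}. A ballot is \textit{opened} when one of its members is first addressed. It is \textit{closed} once its result is determined: $0$, $1$, or, in the opt-out variant, a quit. For a committee this means that some member has answered $1$ or all have answered $0$. A ballot is \textit{in progress} at a move if it has been opened, possibly by that move, and was not closed before it. The final states of $R_\pi$ and $G_\pi$ have three properties.

\begin{itemize}
\item[(F0)] Every ballot that has been opened is closed.
\item[(F1)] If at least two ballots have been opened, some ballot has result $0$.
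\item[(F2)] If all three ballots have been opened, some ballot has result $1$.
\end{itemize}

The members of a ballot that is not yet closed can \textit{aim at} $v\in\{0,1\}$ by staying and voting $v$ whenever they are asked. By (F0), the ballot then has result $v$ if it is ever opened.

\begin{lemma}
In a mechanism equivalent to $R_\pi$ or $G_\pi$, no two ballots are in progress at the same move of positive weight. A second ballot is opened only if the first had result $0$, and a third only if the second had result $1$.
\end{lemma}

\begin{proof}
Suppose that two ballots are in progress. If the remaining one has already closed with $0$, let both aim at $0$, contradicting (F2). Otherwise let every ballot that is not closed aim at $1$, contradicting (F1). If a second ballot is opened after a result other than $0$, let all later ballots aim at $1$, contradicting (F1). If a third is opened after a second result other than $1$, let it aim at $0$, contradicting (F2).
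\end{proof}

Below, $\{i,j,k\}=\{1,2,3\}$. We also use the following fact. If six numbers satisfy
\begin{equation}\label{eq:hexagon}
y_{ij}+y_{kj}=c=y_{ij}+y_{ik}\qquad\text{for all orderings }(i,j,k),
\end{equation}
then $y_{12}=y_{23}=y_{31}$ and $y_{21}=y_{32}=y_{13}=c-y_{12}$.

\begin{proof}[Proof of Proposition \ref{prop:committee}]
A cyclic triple of bits that is not constant has exactly one place where $0$ is followed by $1$ clockwise, and exactly one where this happens counterclockwise. A final state with three results therefore has weight $\pi/3+(1-\pi)/3=1/3$. So does a final state with two results $0$, and a final state with one result also has weight $1/3$. Hence all $R_\pi$ are equivalent.

Let $y$ be equivalent to them. A committee member other than the first is addressed only after her predecessor has answered $0$. Otherwise, letting the predecessor answer $1$ if she is asked later, we would end in a state that is not final. Together with the Lemma, this shows that committees are polled one at a time and in their fixed internal order. A state in the middle of a poll is not final, is entered by one move, and is left by one move. All moves of a poll, given the earlier answers, thus have the same weight.

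Let $y_{ij}(e)$ be the weight of polling committee $k$ after committee $i$ has returned $0$ and the $e$th member of committee $j$ has answered $1$. Conservation at the final states with three results gives
\[
y_{ij}(e)+y_{kj}(e)=\tfrac13=y_{ij}(e)+y_{ik}(e')\qquad\text{for all }e,e'.
\]
Thus $y_{ij}(e)$ does not depend on $e$. By \eqref{eq:hexagon}, it equals $\pi/3$ for $j=i+1$ and $(1-\pi)/3$ for $j=i-1$, for some $\pi\in[0,1]$. The states after results $0,1$ and after a single result $0$ are not final, and each is entered by one move. So $j$ is polled after $i$ with weight $y_{ij}$, and $i$ is polled first with weight $y_{ij}+y_{ik}=1/3$. Therefore $y=R_\pi$.

Changing $\pi$ changes every move of every second and third poll. These moves address all agents and include stages $h+1$ and $3h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tables}]
Put $c=1/(3|L|)$, $\pi_{i,i+1}=\pi$, and $\pi_{i,i-1}=1-\pi$. The final states of $G_\pi$ have the following weights. The last two rows occur only in the opt-out variant.

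\begin{center}
\begin{footnotesize}
\begin{tabular}{ll}
\toprule
Final state & Weight\\
\midrule
$i$ votes $1$ under $\ell_i$ & $c\,|L_j|\,|L_k|$\\
$i$ and $j$ vote $0$ under $\ell_i,\ell_j$ & $c\,|L_k|$\\
Three votes, not all equal, under $\ell$ & $c$\\
$i$ votes $0$ under $\ell_i$, $j$ votes $1$ under $\ell_j$, and a quit follows & $c\sum_{\ell_k}\pi_{ij}(\ell)$\\
$i$ votes $0$ under $\ell_i$ and $j$ quits & $c\sum_{\ell_j,\ell_k}\pi_{ij}(\ell)$\\
$i$ quits & $1/3$\\
\bottomrule
\end{tabular}
\end{footnotesize}
\end{center}

The outcome is determined by the final state. Tables with the same line sums therefore give equivalent mechanisms. The moves that show the third label have weights $c\pi_{ij}(\ell)$. Every other move is made without using the third label, so its weight depends only on the line sums. Every move that sends a message leads to some state at which the administrator surely stops, and ``stay'' in the opt-out variant can be followed by at least two labels. Hence $G_\pi$ is immediate.

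Now let $y$ be equivalent to $G_\pi$. We first locate the chair in the chair variant. Suppose that a move addresses her, and let her quit. The final state must then contain exactly two votes, a $0$ and a $1$. Both must have been cast before this move, since otherwise the remaining voters could make all votes equal. The third voter is addressed neither before this move, nor by it, nor after the quit. Since the chair has stayed in every final state with three votes, the third voter is addressed only after she stays.

In both variants, it follows from this and the Lemma that $y$ uses only moves of the rotating vote, in one direction or the other. Let $y_{ij}(\ell)$ be the weight of showing $\ell_k$ to voter $k$ after $i$ has voted $0$ under $\ell_i$, $j$ has voted $1$ under $\ell_j$, and the subsequent answer was ``stay.'' Conservation at the states with three votes gives \eqref{eq:hexagon} for each $\ell$. Hence $y_{ij}=c\pi'_{ij}$ for some $\pi'\in[0,1]^L$.

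Consider the question about quitting that follows these two votes. Each of the two states to which it leads is entered by this move alone. The ``stay'' state is not final, and the ``quit'' state permits no further message. Conservation at the two states gives
\[
c\sum_{\ell_k}\pi'_{ij}(\ell)=c\sum_{\ell_k}\pi_{ij}(\ell).
\]
Taking $j=i+1$ for $i=1,2,3$ shows that $\pi'$ and $\pi$ have the same line sums.

Thus $y$ and $G_{\pi'}$ agree on all stops and on all moves that show the third label. Every other move leads to a state entered by that move alone: take the answer ``stay,'' a first vote of $0$, or a second vote of $1$. Its weight is therefore the total weight of the moves at that state. Backward induction gives $y=G_{\pi'}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deterministic}]
At a final state $r$ of $G_\pi$, every agent who has been addressed has revealed her type. Define $G^+_\pi$ by sending each remaining agent a \textit{closing} message, which quotes $r$ and asks for her type, and then selecting $f(\theta)$. Call all other messages \textit{ordinary}. The bound on forms is unchanged, and equivalent $G_\pi$ give equivalent $G^+_\pi$.

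Let $y$ be equivalent to $G^+_\pi$, and consider a move of positive weight that sends a closing message quoting $r$. In every final state that can follow, the ordinary messages and their answers form $r$. No ordinary message is sent by this move or later, since its two answers would produce different ordinary records. Hence all ordinary moves precede all closing moves.

Define $y^-$ by keeping the ordinary moves of $y$ and stopping, with the outcome that $G_\pi$ prescribes, as soon as $y$ would stop or send a closing message. At every type profile, the ordinary records have the same distribution as in $G_\pi$. So $y^-$ is equivalent to $G_\pi$. A step of size at most $K$ from $y$ changes $y^-$ by a step of size at most $K$, or not at all. A chain of such steps from $G^+_{\pi_0}$ to $G^+_{\pi_1}$, with $\pi_0,\pi_1$ as in the proof of the Theorem, would thus link $G_{\pi_0}$ to $G_{\pi_1}$. This is impossible when $2p+2>K$.
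\end{proof}

\section{Two Agents}
\label{app:two}

Let $I$ be an information set of agent 1 with preceding record $u$, and $J$ one of agent 2 with preceding record $v$. At the state $(u,v)$, write $y(I,v)$, $y(u,J)$, and $y(I,J)$ for the weights of the moves that address only $I$, only $J$, and both. Conservation reads
\begin{equation}\label{eq:two}
Y(Ia,Jb)=y(I,Jb)+y(Ia,J)+y(I,J),
\end{equation}
together with $Y(Ia,\varnothing)=y(I,\varnothing)$ and $Y(\varnothing,Jb)=y(\varnothing,J)$. Patience says that
\[
\min_a y(Ia,J)=0=\min_b y(I,Jb)\qquad\text{for all }I,J.
\]
The \textit{level} of a state is the number of answers it contains. The level of a move other than a stop is that of the states to which it leads.

\paragraph{Uniqueness.} Suppose that two equivalent patient mechanisms agree on all moves of level above $d$, as they do for large $d$. They also agree on stops, so they have the same $Y$ at all states of level $d$. By \eqref{eq:two} and patience,
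\[
y(I,J)=\min_{a,b}Y(Ia,Jb),\qquad y(Ia,J)=\min_b Y(Ia,Jb)-y(I,J),
\]
and symmetrically for $y(I,Jb)$. The weights $y(I,\varnothing)$ and $y(\varnothing,J)$ are also determined by $Y$. The mechanisms therefore agree at level $d$, and by downward induction they coincide.

\paragraph{Postponing a question.} We claim the following. If $y(Ia,J)\geq\eta>0$ for all $a$, then finitely many splits and joins lower each $y(Ia,J)$ by $\eta$, raise $y(I,J)$ by $\eta$, and otherwise change only moves of lower level.

It suffices to arrange that $y(I,v)\geq\eta$ by changing only moves of lower level, for one join then proves the claim. We use induction on the length of $v$. If $v=\varnothing$, then $y(I,\varnothing)=Y(Ia,\varnothing)\geq\eta$ already. Otherwise write $v=J_0b_0$. For every $a$, \eqref{eq:two} gives
\[
\eta\leq Y(Ia,v)=y(I,v)+y(Ia,J_0)+y(I,J_0).
\]
By the induction hypothesis, we can transfer the amount $\min_a y(Ia,J_0)$ to $y(I,J_0)$. This leaves $y(I,v)$ unchanged, since that move has the same level as the move addressing both $I$ and $J_0$. Now $y(I,v)+y(I,J_0)\geq\eta$. Split the entire weight $y(I,J_0)$ with agent 2 first. This adds it to $y(I,J_0b)$ for every $b$, and in particular to $y(I,v)$. All the moves changed so far have a lower level than the move addressing both $I$ and $J$. The claim follows.

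\paragraph{Existence.} Go through the levels in decreasing order. At each level, apply the claim with $\eta=\min_a y(Ia,J)$ to each of the finitely many pairs for which this is positive, and do the same with the agents exchanged. No application disturbs a higher level or another pair at the same level. We reach a patient mechanism after finitely many splits and joins. Two equivalent mechanisms reach the same one by uniqueness, and splits and joins are reversible. This proves part 1 of the Theorem.

\section{Three Agents with One Form Each}
\label{app:three}

Let $y$ and $y'$ be equivalent. After splits, which have size at most three, we may assume that every move of either mechanism that sends a message addresses a single agent. Write $\alpha,\beta,\gamma$ for information sets of the three agents and $a,b,c$ for answers to them. Write $y(r\to\gamma)$ for the weight of addressing $\gamma$ at the state $r$.

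\paragraph{The third stage.} Fix a triple $(\alpha,\beta,\gamma)$. Let $D_\gamma(a,b)$ be the value of $y'-y$ at the move $(\alpha a,\beta b)\to\gamma$, and define $D_\alpha(b,c)$ and $D_\beta(a,c)$ likewise. Only stops are possible at $(\alpha a,\beta b,\gamma c)$, so conservation gives $D_\gamma(a,b)+D_\alpha(b,c)+D_\beta(a,c)=0$.

Fix $c_0$, and put $\phi(a)=-D_\beta(a,c_0)$ and $\chi(b)=D_\alpha(b,c_0)$. Then $D_\gamma=\phi-\chi$, and $\chi(b)-D_\alpha(b,c)=D_\beta(a,c)+\phi(a)$ depends only on $c$. Calling this function $\psi(c)$, we have
\[
D_\gamma=\phi-\chi,\qquad D_\alpha=\chi-\psi,\qquad D_\beta=\psi-\phi.
\]
Replace the third-stage weights of $y$ on this triple by those of $y'$, and change the second stage as follows.
\[
\begin{array}{ll}
y(\alpha a\to\beta)\ \text{ by }\ \phi(a)+\lambda_1,\qquad & y(\beta b\to\alpha)\ \text{ by }\ -\chi(b)-\lambda_1,\\
y(\beta b\to\gamma)\ \text{ by }\ \chi(b)+\lambda_2, & y(\gamma c\to\beta)\ \text{ by }\ -\psi(c)-\lambda_2,\\
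y(\gamma c\to\alpha)\ \text{ by }\ \psi(c)+\lambda_3, & y(\alpha a\to\gamma)\ \text{ by }\ -\phi(a)-\lambda_3.
\end{array}
\]
For any constants $\lambda_1,\lambda_2,\lambda_3$, this restores conservation at the states with two answers. For all $a$ and $b$, the two new weights in the first row sum to the new total weight of the moves at $(\alpha a,\beta b)$, which is nonnegative. Choose $\lambda_1$ so that the minimum over $a$ of the first weight is zero. Then both weights are nonnegative for all $a$ and $b$. Choose $\lambda_2$ and $\lambda_3$ in the same way.

The total weight of the moves at the state $\alpha a$ changes by $\lambda_1-\lambda_3$, which does not depend on $a$. Add this amount to $y(\varnothing\to\alpha)$. Likewise add $\lambda_2-\lambda_1$ to $y(\varnothing\to\beta)$ and $\lambda_3-\lambda_2$ to $y(\varnothing\to\gamma)$. These changes sum to zero, so conservation holds everywhere. Each new first-stage weight equals a sum of nonnegative weights at the next state, so it is nonnegative. We have made a step of size at most three, and the third-stage moves of other triples are unchanged. After finitely many such steps, $y$ and $y'$ agree at the third stage.

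\paragraph{The first two stages.} The two mechanisms now have the same $Y$ at all states with two answers. For a pair $(\alpha,\beta)$, conservation implies that $y'-y$ equals a constant $\lambda$ on the moves $\alpha a\to\beta$ and equals $-\lambda$ on the moves $\beta b\to\alpha$. Replace these weights of $y$ by those of $y'$, add $\lambda$ to $y(\varnothing\to\alpha)$, and subtract it from $y(\varnothing\to\beta)$. Conservation holds, and the first-stage weights are nonnegative as before. This step has size at most two. Once all pairs of information sets of different agents have been treated, the second stages agree, and by conservation so do the first. This proves the first claim of part 2 of the Theorem.

\end{document}
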